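# Two-Sided Deviation Bounds for All Eigenvalues of the Deformed GOE

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $A=P+G$, where $G$ is a GOE matrix and $P$ is an arbitrary real symmetric matrix. We determine, up to universal constants, the logarithm of the probability that the $k$-th eigenvalue of $A$ lies beyond a given point. The upper and lower bounds match for every dimension, every $P$, every $k$ and both tails. The rate is an explicit sum over the eigenvalues that have to move.

## 1. Introduction

This paper asks how unlikely it is that an eigenvalue of a deformed Gaussian matrix is far from its usual position. We answer this question in finite dimension, with no assumption on the deformation.

### 1.1. The model and some known results

Let $A=P+G$ with $G\in GOE(n,\sigma^2/n)$. Suppose that $P$ has rank $r$ and nonzero eigenvalues $\theta_1\ge\dots\ge\theta_r>0$. Put $\lambda_\theta=\theta+\sigma^2/\theta$ for $\theta>\sigma$, and $\lambda_\theta=2\sigma$ otherwise. Peng [17, Theorem 3.1] bounds the upper tail of $\lambda_k(A)-\lambda_{\theta_k}$ by $e^{-cnt^2/\sigma^2}$ times a polynomial in $n$ of degree $r-k+1$. He also states a lower tail bound for $\theta_k>\sigma$.

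Later work locates the eigenvalues more accurately or for more general $P$. See [13] (bounded rank, optimal scale up to subpolynomial factors), [10] (rank $o(n)$) and [3] (spectral edges for arbitrary $P$, with error $\sigma n^{-1/4}(\log n)^{3/4}$). For general initial data of Dyson Brownian motion, see [11] (all eigenvalues, up to a polylogarithmic shift of the index), [1] (edge rigidity under a lower bound on the density) and [12] (confinement near a multi-cut support). These results bound deviation probabilities from above only.

Matching bounds are known in particular regimes. For $P=0$, see [14] (small deviations of $\lambda_1$) and [4] (sharp moderate deviations in the upper tail of $\lambda_k$, $k$ fixed). For convergent sequences of deformations, see the large deviation principles for an extreme eigenvalue in [15, 16, 7].

### 1.2. Main results of this paper

Theorem 3.1 defines an explicit number $I_k(x)$ in terms of the free convolution and proves
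$$c\,e^{-CI_k(x)}\le \mathbb P\big(\lambda_k(A)\text{ lies beyond }x\big)\le C\,e^{-cI_k(x)}$$
with universal $c$ and $C$. The one formula covers outliers of any multiplicity, the phase transition, edges, cusps and the bulk. It holds from typical fluctuations to deviations of speed $n^2$. To our knowledge, such matching bounds were not available for general $P$ and $k$.

Theorem 3.2 translates the result to the setting of [17]. Our constants are not explicit, so we do not recover the sharp constants of [4, 7, 15, 16] in their asymptotic regimes.

We use Biane's description of the free convolution [5] and the method of characteristics of Huang and Landon [11]. Characteristics were used to exclude eigenvalues from gaps in [1, 12]. One of our tools, Proposition 8.3, is a local law of the sub-Gaussian type proved for $\beta$-ensembles by Bourgade, Mody and Pain [6]. The lower bound uses the classical change of measure method.

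## 2. Notation

A matrix in $GOE(n,\sigma^2/n)$ is symmetric, with independent centered Gaussian entries on and above the diagonal. The variances are $2\sigma^2/n$ on the diagonal and $\sigma^2/n$ above it. The eigenvalues of $P$ and $A$ are $\theta_1\ge\dots\ge\theta_n$ and $\lambda_1\ge\dots\ge\lambda_n$.

Let $\nu$ be $n$ times the free convolution of $\frac1n\sum_j\delta_{\theta_j}$ with the semicircle law of variance $\sigma^2$. For $z=x+\mathrm i\eta$ with $\eta>0$, put
$$s(z)=\int\frac{d\nu(y)}{y-z},\qquad \omega(z)=z+\frac{\sigma^2}{n}s(z),$$
$$\Phi(z)=\frac{n\eta}{\sigma^2}\operatorname{Im}\omega(z)=\frac{n\eta^2}{\sigma^2}+\int\frac{\eta^2\,d\nu(y)}{|y-z|^2},\qquad V(z)=\log\frac{\operatorname{Im}\omega(z)}{\eta\,|\omega'(z)|}.$$
The Schwarz–Pick lemma gives $V\ge0$. Define $\gamma_k$ by $\nu(\gamma_k,\infty)=k-\frac12$. This point is unique by Lemma 8.2(i). Put $N(x)=\#\{j:\lambda_j>x\}$ and $\Delta(x)=N(x)-\nu(x,\infty)$.

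The letters $c,C$ denote positive universal constants, and $X\asymp Y$ means $cY\le X\le CY$. We use the Orlicz norms $\|X\|_{\psi_p}=\inf\{L:\mathbb Ee^{|X/L|^p}\le2\}$ for $p=1,2$, and Minkowski's integral inequality for them.

## 3. Statement of Main Results

For $1\le k\le n$ and $x\in\mathbb R$, define
$$I_k(x)=\sum_j\frac{\Phi(x+\mathrm i|x-\gamma_j|)}{1+V(x+\mathrm i|x-\gamma_j|)}.\tag{3.1}$$
The sum runs over those $j$ for which $\gamma_j$ lies between $\gamma_k$ (included) and $x$ (excluded).

**Theorem 3.1.** *There are universal constants $c,C>0$ such that the following holds for all $n\ge1$, $\sigma>0$, real symmetric $P$ and $1\le k\le n$.*

*(i) If $x\ge\gamma_k$, then $c\,e^{-CI_k(x)}\le\mathbb P(\lambda_k\ge x)\le C\,e^{-cI_k(x)}$.*

*(ii) If $x\le\gamma_k$, then $c\,e^{-CI_k(x)}\le\mathbb P(\lambda_k\le x)\le C\,e^{-cI_k(x)}$.*

Each term of (3.1) is the price of carrying one eigenvalue to $x$. The denominator matters only deep inside the spectrum, since $V(x+\mathrm i\eta)\le3+\log(1+\nu(x,\infty)/\Phi(x+\mathrm i\eta))$ by Lemma 8.2(iv).

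As an illustration take $P=0$, $\sigma=1$ and $0\le t\le1$. Then $I_k(2+t)\asymp knt^{3/2}+k^2$ for $k\le n/2$, and $1+I_1(2-t)\asymp1+n^2t^3$. If $|x|\le1$ and the sum has $m\ge1$ terms, then $1+I_k(x)\asymp1+m^2/\log(2+n/m)$.

**Theorem 3.2.** *Let $P$ have rank $r\ge1$ and nonzero eigenvalues $\theta_1\ge\dots\ge\theta_r>0$. For $k\le r$ and $t>0$ put*
$$R_k(t)=\frac{nt^2/\sigma^2}{(1-\sigma/\theta_k)_++\min(1,\sqrt{t/\sigma})}.$$
*Then*
$$\mathbb P(|\lambda_k-\lambda_{\theta_k}|\ge t)\le e^{Cr-cR_k(t)},\qquad \mathbb P(\lambda_k\ge\lambda_{\theta_k}+t)\ge e^{-Ck(r+R_k(t))}.$$

We always have $R_k(t)\ge nt^2/2\sigma^2$. The exponent is larger than this near and below the threshold, where it gives the scale $n^{-2/3}$. The prefactor does not depend on $n$, and the lower tail is covered for every $\theta_k$.

Part (ii) of [17, Theorem 3.1] cannot hold as printed for very large spikes. If $r=1$, $n\geq 2$ and $\theta_1\to\infty$, its right side tends to zero, while $\lambda_1-\lambda_{\theta_1}$ tends to a nondegenerate Gaussian. Theorem 3.2 replaces that statement.

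## 4. Outline of Proof

Suppose that $m$ eigenvalues have to pass $x$ from the left. We realize $G$ as a matrix Brownian motion. Then $\pi\Delta(x)$ is close to a martingale with variance $V$. This gives an upper bound with exponent $m^2/(1+V)$, and a matching lower bound when $V$ is large.

If the rate is much larger than $m^2$, the interval $(\gamma_k,x)$ is almost empty. Raising at most $m$ of the $\theta_j$ then opens a true gap at each relevant dyadic distance from $x$. Crossing a gap forces a martingale to be large. The martingales of different gaps are orthogonal, so their costs add. This gives the upper bound.

For the lower bound when $V$ is bounded, note that the natural time for a motion of length $\eta$ is proportional to $\eta^2/\Phi(x+\mathrm i\eta)$. We add positive matrices of low rank to the Brownian motion at a geometric sequence of times, treating distant eigenvalues first. The relative entropy of this strategy is at most $C(1+I_k(x))$.

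## 5. Deformed GOE: Proof of Theorem 3.1

By scaling we assume $\sigma^2=n$. Then $A=A_1$, where $A_t=P+W_t$ and $W_t$ is symmetric matrix Brownian motion with off-diagonal variance $t$. For $t>0$ the eigenvalues are distinct and satisfy [2, Section 4.3]
$$d\lambda_j=\sqrt2\,dB_j+\sum_{i\ne j}\frac{dt}{\lambda_j-\lambda_i}.\tag{5.1}$$
If $P$ has multiple eigenvalues, we apply Itô's formula on $[\epsilon,t]$ and let $\epsilon\downarrow0$.

Let $\nu_t,s_t,\omega_t,N_t$ be the objects of Section 2 for $A_t$. Put $S_t(z)=\operatorname{tr}(A_t-z)^{-1}$, $D_t=S_t-s_t$, $s_0=S_0$, $h_t(w)=w-ts_0(w)$ and $h=h_1$. The *characteristic* ending at $z$ is $z_t=h_t(\omega(z))=z+(1-t)s(z)$. With $\eta_t=\operatorname{Im}z_t$, Proposition 8.1 gives
$$s_t(z_t)=s(z),\qquad\int_0^1\eta_t^{-2}dt=\frac1{\Phi(z)}.\tag{5.2}$$
We use the results of the appendix freely. Their proofs do not depend on the lemmas of this section.

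### 5.1. Counting eigenvalues

**Lemma 5.1.** *Let $m>0$, and let $V=V(x+\mathrm i\eta)$, where $\Phi(x+\mathrm i\eta)=m$.*

*(i) $\mathbb P(|\Delta(x)|\ge m)\le Ce^{-cm^2/(1+V)}$.*

*(ii) There is a universal $V_0$ such that $\mathbb P(\Delta(x)\ge2m)\ge ce^{-Cm^2/V}$ whenever $m\ge1$ and $V\ge V_0$.*

*Proof.* Take any $z=x+\mathrm i\eta$, write $\Phi=\Phi(z)$, and put
$$\mathcal A_t=\sum_j\arg(z_t-\lambda_j(t))-\int\arg(z_t-y)\,d\nu_t(y).$$
By (5.1) and (8.2), with all functions evaluated at $z_t$,
$$d\mathcal A_t=d\mathcal M_t-\tfrac12\operatorname{Im}(D_t^2+S_t')\,dt,\qquad d\langle\mathcal M\rangle_t=\Big(\frac{\operatorname{Im}S_t}{\eta_t}-\operatorname{Re}S_t'\Big)dt,$$
where $\mathcal M$ is a continuous martingale.

In the notation of (8.1), $s_t'(z_t)=a/(1-ta)$. Hence $|\int_0^1\operatorname{Im}s_t'\,dt|\le\pi/2$ and $\int_0^1(\operatorname{Im}s_t/\eta_t-\operatorname{Re}s_t')\,dt=V(z)$. By (8.3), $|\pi\Delta(x)-\mathcal A_1|\le2\pi\Phi+5\eta|D_1(z)|$. Therefore
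$$|\pi\Delta(x)-\mathcal M_1|\le2\pi\Phi+1+\Xi,\qquad\Xi=5\eta|D_1(z)|+\int_0^1(|D_t|^2+|D_t'|)\,dt.$$
Proposition 8.3 and (5.2) give
$$\|\langle\mathcal M\rangle_1-V(z)\|_{\psi_2}\le C/\Phi,\qquad\mathbb P(\Xi\ge L)\le4e^{-cL\Phi}\quad(L\ge\Phi).$$

For (i) we may assume $m\ge2$. Choose $\Phi=m/20$, which changes $V$ by at most $C$ by Lemma 8.2(iii). Outside an event of probability $Ce^{-cm^2}$ we have $\Xi\le m$ and $\langle\mathcal M\rangle_1\le V+C$. In that case $|\Delta(x)|\ge m$ forces $|\mathcal M_1|\ge m$, and the exponential martingale inequality applies.

For (ii) choose $\Phi=m$ and write $\mathcal M_t=\beta(\langle\mathcal M\rangle_t)$ with $\beta$ a Brownian motion. Let $K\ge14$ and $V\ge K^2$. The event that $\beta\ge2Km$ throughout $[V/2,3V/2]$ has probability at least
$$c_1e^{-C_1K^2m^2/V}\ge c_1e^{-C_1m^2}.$$
The event that $\Xi>Km$ or $|\langle\mathcal M\rangle_1-V|>V/2$ has probability at most $6e^{-cKm^2}$. For a large universal $K$ this is at most half of the previous bound. On the first event and off the second, $\Delta(x)\ge2m$. ∎

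### 5.2. Crossing several gaps

A *window* of $P$ is a triple $(w,R,\alpha)$, with $w\in\mathbb R$ and $R,\alpha>0$, such that the complex disc $|w'-w|<R$ contains no $\theta_j$ and $|h'-\alpha|\le\alpha/2$ on this disc. Its *strength* is $\Lambda=\alpha R^2$.

**Lemma 5.2.** *Consider finitely many windows $(w_l,R_l,\alpha_l)$ with disjoint discs and strengths $\Lambda_l$. Let $n_l=\#\{j:\theta_j>w_l\}$, and let $M_l\ge1$ be integers. Then*
$$\mathbb P\big(N(h(w_l+R_l/2))\ge n_l+M_l\text{ for all }l\big)\le e^{-c\sum_lM_l\Lambda_l}+2\sum_le^{-c(M_l\Lambda_l^2)^{2/3}}.$$

*Proof.* Fix one window. We drop the index $l$, except in $n_l$. Put $\alpha_t=1-t+t\alpha$, $\kappa_t=\alpha_tR$ and $x_t=h_t(w)$. Then $|h_t'-\alpha_t|\le\alpha_t/2$ on the disc, and $\int_0^1\kappa_t^{-2}dt=1/\Lambda$. By Proposition 8.1, $\nu_t$ has no mass within distance $\kappa_t/2$ of $x_t$.

Let $f$ be the fourth power of a smooth nondecreasing function that equals $0$ on $(-\infty,-\frac1{24}]$ and $1$ on $[\frac1{24},\infty)$. Put $f_t(y)=f((\omega_t(y)-w)/R)$ on $h_t((w-R,w+R))$, and extend $f_t$ by $0$ to the left and by $1$ to the right. Then $f_t'$ is supported in $|y-x_t|\le\kappa_t/16$. Using Cauchy's estimate for $h_t''$, we have
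$$\partial_tf_t=s_tf_t',\qquad\kappa_t|f_t'|+\kappa_t^2|f_t''|\le C\sqrt{f_t}.$$

Let $F_t=\sum_{j>n_l}f_t(\lambda_j(t))$, so that $F_0=0$. Let $\mathcal N$ be the set of indices $i$ with $|\lambda_i-x_t|\le\kappa_t/4$, and put
$$p=\#\mathcal N,\qquad \Gamma(\zeta)=\sum_{i\notin\mathcal N}\frac1{\lambda_i-\zeta}-s_t(\zeta),\qquad X_t=1+p+\kappa_t\sup_{|y-x_t|\le\kappa_t/16}|\Gamma(y)|.$$
By (5.1), the drift of $F_t$ is
$$\sum_{j>n_l}\Big[f_t'(\lambda_j)\Big(-\Gamma(\lambda_j)+\sum_{i\in\mathcal N\setminus\{j\}}\frac1{\lambda_j-\lambda_i}\Big)+f_t''(\lambda_j)\Big].$$
The terms with $i\le n_l$ are nonpositive, and we discard them. We symmetrize the remaining pairs. Since $f_t$ is monotone,
$$\frac{f_t'(y)-f_t'(y')}{y-y'}\le C\kappa_t^{-2}\big(\sqrt{f_t(y)}+\sqrt{f_t(y')}\big).$$
The Cauchy–Schwarz inequality over $\mathcal N$ now gives
$$dF_t\le d\mathcal M_t+C\kappa_t^{-2}X_t^{3/2}F_t^{1/2}dt,\qquad d\langle\mathcal M\rangle_t\le C\kappa_t^{-2}F_t\,dt.\tag{5.3}$$

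We claim that $\|X_t\|_{\psi_2}\le C$. Take a smooth bump $\chi\geq 0$ on the scale $\kappa_t$, equal to $1$ within $\kappa_t/4$ of $x_t$ and supported within $\kappa_t/2$. It has an extension $\tilde\chi$, supported in a square of side $C\kappa_t$, with $|\bar\partial\tilde\chi(\zeta)|\le C|\operatorname{Im}\zeta|/\kappa_t^2$. Since $\int\chi\,d\nu_t=0$, the Helffer–Sjöstrand formula gives
$$p\le\sum_i\chi(\lambda_i)=\frac1\pi\int\bar\partial\tilde\chi(\zeta)D_t(\zeta)\,d^2\zeta.$$
Thus $\|p\|_{\psi_2}\le C$ by Proposition 8.3.

Next put $r_0=\kappa_t/8$. The function $((\zeta-x_t)^2-r_0^2)\Gamma(\zeta)$ is holomorphic for $|\zeta-x_t|<2r_0$. On the circle $|\zeta-x_t|=r_0$ its modulus is
$$2r_0|\operatorname{Im}\zeta||\Gamma(\zeta)|\le2r_0\big(p+|\operatorname{Im}\zeta||D_t(\zeta)|\big).$$
Cauchy's formula and Proposition 8.3 complete the proof of the claim.

It follows that $Y=\Lambda\int_0^1X_t^2\kappa_t^{-2}dt$ satisfies $\|Y\|_{\psi_1}\le C$. Let $\tau$ be the minimum of $1$ and the first time at which $F_t=M$. Then $\langle\mathcal M\rangle_\tau\le CM/\Lambda$. On the event in the lemma, $F_1\ge M$. So (5.3) and Jensen's inequality give
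$$M\le\mathcal M_\tau+CM^{1/2}Y^{3/4}/\Lambda.$$
Hence either $Y\ge c(M\Lambda^2)^{2/3}$ or $\mathcal M_\tau\ge M/2$. The first alternative accounts for the sum in the statement.

Finally, $h_t$ is injective on the union of the real diameters of the discs. The functions $f_t'$ of different windows therefore have disjoint supports, and their martingales are orthogonal. So $\sum_l\Lambda_l\mathcal M^l_{t\wedge\tau_l}$ has quadratic variation at most $C\sum_lM_l\Lambda_l$. It reaches $\frac12\sum_lM_l\Lambda_l$ with probability at most $e^{-c\sum_lM_l\Lambda_l}$. ∎

### 5.3. Sparse points

Call $z=x+\mathrm i\eta$ *$\epsilon$-sparse* if
$$\Big|\omega'(z)-\frac{\operatorname{Im}\omega(z)}\eta\Big|\le\epsilon\,\frac{\operatorname{Im}\omega(z)}\eta.$$
By (8.1) this means $|a-b|\le\epsilon|1-a|$. For $\epsilon\le\frac12$ it implies $|a-b|\le2\epsilon(1-b)$ and $V(z)\le\log2$.

**Lemma 5.3.** *There is a universal $\delta_0\in(0,\frac12]$ with the following property. Let $z=x+\mathrm i\eta$ be $\delta_0$-sparse, and put $w=\omega(z)$ and $\xi_j=(\theta_j-\operatorname{Re}w)/\operatorname{Im}w$.*

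*(i) Let $e\in\{0,2\}$ and $U=\operatorname{Re}w+(e,e+2)\operatorname{Im}w$. Obtain $\tilde P$ by moving all $\theta_j\in U$, and at most $\delta_0\Phi(z)$ others, to points outside $U$. Then $\tilde P$ has a window of strength $\Phi(z)/16$, centered at the midpoint of $U$ and of radius $\operatorname{Im}w/4$. The map $\tilde h$ sends its real points into $(x+e\eta,x+(e+2)\eta)$.*

*(ii) With $n_0=\#\{j:\xi_j>0\}$,*
$$\nu(x+2\eta,\infty)\le n_0\le\nu(x-2\eta,\infty),\qquad\nu(x+4\eta,\infty)\le\#\{j:\xi_j>2\}.$$

*(iii) With probability at least $1-Ce^{-c\Phi(z)}$, we have $N(x+2\eta)\le n_0\le N(x-2\eta)$.*

*Proof.* Write $\Phi=\Phi(z)$, $g(y)=(1+y^2)^{-2}$, $Q=\sum_jg(\xi_j)$ and $\hat Q=\sum_j\xi_jg(\xi_j)$. We have
$$(\operatorname{Im}w)^2(a-b)=-2Q+2\mathrm i\hat Q,\qquad(\operatorname{Im}w)^2(1-b)=\Phi.$$
Hence $Q,|\hat Q|\le\delta_0\Phi$. In particular at most $C\delta_0\Phi$ points are moved.

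Let $\tilde\xi_j$ be the new values of the $\xi_j$. From $z=w-s_0(w)$ we get
$$\tilde h(\operatorname{Re}w+\xi\operatorname{Im}w)=x+\eta\Big(\xi+\frac{E(\xi)}\Phi\Big),\qquad E(\xi)=\sum_j\Big(\frac1{\xi-\tilde\xi_j}+\frac{\xi+\xi_j}{1+\xi_j^2}\Big).$$
Let $\xi$ be complex with $|\xi-e-1|\le\frac12$. The summand of a moved point is $O(1)$. The summand of any other point equals
$$(1+\xi^2)g(\xi_j)\Big(\frac{1+\xi^2}{\xi-\xi_j}-\xi-\xi_j\Big)=-(1+\xi^2)\xi_jg(\xi_j)+O(g(\xi_j)).$$
Thus $|E|\le C\delta_0\Phi$. By Cauchy's estimate, $|E'|\le C\delta_0\Phi$ for $|\xi-e-1|\le\frac14$. For small $\delta_0$ this proves (i), with $\alpha=\eta/\operatorname{Im}w$.

Now raise the points in $U$ to its right endpoint. This does not decrease $N$ or $\nu(\cdot,\infty)$, and it leaves $\#\{j:\xi_j>e\}$ points to the right of the window. Lemma 8.2(i) gives $\nu(x+(e+2)\eta,\infty)\le\#\{j:\xi_j>e\}$. Lemma 5.2 with one window and $M=1$ gives the first inequality in (iii). The two remaining inequalities follow by applying the same argument to $-P$. ∎

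Fix $\delta=\min(\delta_0/6,2^{-11})$ and $K_0=9/\delta^3$.

**Lemma 5.4.** *Let $J$ be an interval of length $\ell$, with an endpoint $x$ and midpoint $x'$. Suppose $K_0\nu(J)\le\Phi(x+\mathrm i\ell)$. Then $z=x'+\mathrm i\delta\ell$ is $6\delta$-sparse, $\Phi(z)\ge\delta^2\Phi(x+\mathrm i\ell)/9$, and $V(x+\mathrm i\ell)\le C$.*

*Proof.* For real $y$ we have $|y-z|\le3|y-x-\mathrm i\ell|$. This gives the bound on $\Phi(z)$, and hence $\nu(J)\le\delta\Phi(z)$. With $\eta=\delta\ell$,
$$\Big|\omega'(z)-\frac{\operatorname{Im}\omega(z)}\eta\Big|\le\int\frac{2\eta\,d\nu(y)}{|y-z|^3}\le\frac{2\nu(J)+4\delta\Phi(z)}{\eta^2}\le6\delta\,\frac{\operatorname{Im}\omega(z)}{\eta}.$$
The bound on $V$ follows from $V(z)\le\log2$ and Lemma 8.2(iii). ∎

### 5.4. The upper bound

Part (ii) of Theorem 3.1 is part (i) for $-P$. The case $x=\gamma_k$ follows by letting $x\downarrow\gamma_k$. So we fix $k$ and $x>\gamma_k$, and write
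$$I=I_k(x),\qquad\Phi(\eta)=\Phi(x+\mathrm i\eta),\qquad V(\eta)=V(x+\mathrm i\eta),$$
$$d_j=(x-\gamma_j)_+,\qquad m=\#\{j\le k:d_j>0\},\qquad\mathcal S=\sum_{j\le k,\ d_j>0}\Phi(d_j).$$
Let $V_*$ be the value of $V(\eta)$ at the height where $\Phi(\eta)=m$. We have $I\le\mathcal S$ and $m-1<\nu(\gamma_k,x)\le m$. Consequently
$$\{\Delta(x)\ge2m\}\subset\{\lambda_k>x\}\subset\{\Delta(x)\ge m/2\}.\tag{5.4}$$

**Lemma 5.5.** *(i) $m^2/(1+V_*)\le C(1+I)$.*

*(ii) If $\Phi(d_k)\le K_0m$, then $I\le Cm^2/(1+V_*)$. Otherwise $V_*\le C$.*

*(iii) If $V_*\le V_0$, then $m^2+\mathcal S\le C(1+I)$.*

*Proof.* Put $q_j=\Phi(d_j)/m$. By Lemma 8.2(iii), the $j$-th term of $I$ lies between
$$\frac{q_j}{1+3|\log q_j|}\cdot\frac m{1+V_*}\qquad\text{and}\qquad q_j(1+3|\log q_j|)\cdot\frac m{1+V_*}.$$
This gives the first statement of (ii). Since $\Phi(d_j)\ge\nu(\gamma_j,x)/2$, at least $m/4$ indices have $q_j\ge\frac14$ when $m\ge2$. This gives (i), which is trivial for $m=1$.

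If $\eta\le d_k$ and $\Phi(\eta)\ge K_0m$, Lemma 5.4 for $(x-\eta,x)$ gives $V(\eta)\le C$. Taking $\Phi(\eta)=K_0m$ proves the second statement of (ii). Taking $\eta=d_j$ shows that the terms of $\mathcal S$ larger than $K_0m$ sum to at most $CI$. The other terms sum to at most $K_0m^2$, so (iii) follows from (i). ∎

By (5.4) and Lemma 5.1(i), $\mathbb P(\lambda_k\ge x)\le Ce^{-cm^2/(1+V_*)}$. By Lemma 5.5(ii), this proves the upper bound unless $\mathcal S\ge K_1m^2$, where $K_1$ is a large universal constant of our choice. In that remaining case we prove $\mathbb P(\lambda_k\ge x)\le Ce^{-c\mathcal S}$.

*Choice of scales.* For $l\ge0$ put
$$\eta_l=2^{-l}d_k,\qquad\Phi_l=\Phi(\eta_l),\qquad M_l=\#\{j\le k:d_j\ge\eta_l\},\qquad G_l=\Phi_l/\sqrt{\mathcal S}.$$
Lemma 8.2(iii) gives $\Phi_l/4\le\Phi_{l+1}\le\Phi_l/2$. Hence $\sum_lM_l\Phi_l\ge\mathcal S/4$. Let $\mathcal L$ be the finite set of $l$ such that
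$$\Phi_l\ge\frac{\mathcal S}{32m}\qquad\text{and}\qquad M_l\Phi_l\ge\mathcal S\,G_l^{-1/2}.$$
The indices violating the first condition contribute at most $\mathcal S/16$ to $\sum_lM_l\Phi_l$. The others have $G_l\ge\sqrt{K_1}/32$, and the $G_l$ decay geometrically. So for large $K_1$, those among them violating the second condition also contribute at most $\mathcal S/16$. Therefore
$$\sum_{l\in\mathcal L}M_l\Phi_l\ge\mathcal S/8,\qquad(M_l\Phi_l^2)^{2/3}\ge\mathcal S\,G_l^{1/3},\qquad m\le32\Phi_l/K_1\quad(l\in\mathcal L).\tag{5.5}$$

*Construction of windows.* Put $z(\eta)=x-\eta/2+\mathrm i\delta\eta$ and $w(\eta)=\omega(z(\eta))$. For large $K_1$, Lemma 5.4 shows that $z(\eta)$ is $6\delta$-sparse for $\min_{l\in\mathcal L}\eta_l\le\eta\le d_k$. It also gives $m\le\delta_0\Phi(z(\eta_l))$ and $\Phi(z(\eta_l))\ge c\Phi_l$ for $l\in\mathcal L$. Define
$$U_l=\operatorname{Re}w(\eta_l)+(0,2)\operatorname{Im}w(\eta_l).$$

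These intervals are disjoint. Indeed, sparseness gives
$$\operatorname{Re}w'(\eta)\le-\frac{\operatorname{Im}w(\eta)}{4\delta\eta},\qquad|\operatorname{Im}w'(\eta)|\le\frac{7\operatorname{Im}w(\eta)}\eta.$$
Thus $\operatorname{Re}w$ is decreasing, and $\operatorname{Re}w(\eta/2)-\operatorname{Re}w(\eta)\ge2^{-10}\delta^{-1}\operatorname{Im}w(\eta)\ge2\operatorname{Im}w(\eta)$.

By Lemma 5.3(ii), the integer $n_l=\#\{j:\theta_j>\operatorname{Re}w(\eta_l)\}$ is at most $\nu(x-\eta_l,\infty)\le k-M_l+\frac12$. Hence $n_l+M_l\le k$. By the same lemma, at least $\nu(x,\infty)\ge k-m-\frac12$ of the $\theta_j$ lie to the right of $U_l$. So every $\theta_j$ in $\bigcup_{l\in\mathcal L}U_l$ has $k-m<j\le k$, and there are at most $m$ of them.

Raise each of these points to the right endpoint of its interval, and call the resulting matrix $\tilde P$. By Lemma 5.3(i), $\tilde P$ has a window of strength at least $c\Phi_l$ in each $U_l$, $l\in\mathcal L$. Exactly $n_l$ points lie to the right of this window, and $\tilde h$ maps it to the left of $x$.

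Since $\tilde P\succeq P$, the event $\lambda_k(P+G)\ge x$ implies the event of Lemma 5.2 for $\tilde P$. By (5.5),
$$\mathbb P(\lambda_k\ge x)\le e^{-c\mathcal S}+2\sum_{l\in\mathcal L}e^{-c\mathcal SG_l^{1/3}}\le Ce^{-c\mathcal S}.$$
This proves the upper bound.

### 5.5. The lower bound

If $V_*\ge V_0$, the lower bound follows from (5.4), Lemma 5.1(ii) and Lemma 5.5(i). So assume $V_*\le V_0$, and put $\mathcal I=m^2+\mathcal S$. By Lemma 5.5(iii) it suffices to prove $\mathbb P(\lambda_k\ge x)\ge ce^{-C\mathcal I}$.

Write
$$T(\eta)=\frac{\eta^2}{\Phi(\eta)},\qquad\zeta_t(\eta)=x+\mathrm i\eta+(1-t)s(x+\mathrm i\eta),\qquad X_t(\eta)=\operatorname{Re}\zeta_t(\eta).$$
The function $T$ is increasing and $T\le1$. If $1-t\le T(\eta)$, then $\eta\le\operatorname{Im}\zeta_t(\eta)\le2\eta$. For a symmetric matrix $H$, let $N_H$ be its counting function and $S_H(z)=\operatorname{tr}(H-z)^{-1}$.

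**Lemma 5.6.** *There is a universal $\delta_1\in(0,1)$ with the following property. Let $0<\tau\le1-t\le\delta_1T(\eta)$ and $|e|\le7$. Let $H$ be deterministic with*
$$\eta\,|S_H(\zeta_t(\eta))-s(x+\mathrm i\eta)|\le1000\,\Phi(\eta).\tag{5.6}$$
*Then, with probability at least $1-Ce^{-c\Phi(\eta)}$,*
$$N_{H+W_\tau}\big(X_{t+\tau}(\eta)+(e+3)\eta\big)\le N_H\big(X_t(\eta)+e\eta\big)\le N_{H+W_\tau}\big(X_{t+\tau}(\eta)+(e-3)\eta\big).$$

*Proof.* Put $w=X_t(\eta)+e\eta+\mathrm i\eta$. For real $y$ we have $|y-w|\asymp|y-\zeta_t(\eta)|$. Together with (5.6) this gives
$$\tau\operatorname{Im}S_H(w)+\tau|S_H(w)-s(x+\mathrm i\eta)|\le C\tau\Phi(\eta)/\eta\le C\delta_1\eta.$$
For small $\delta_1$, the point $z=w-\tau S_H(w)$ therefore has height in $[\eta/2,\eta]$, and its real part is within $\eta$ of $X_{t+\tau}(\eta)+e\eta$.

Consider the model $(H+W_\tau)/\sqrt\tau$ at the point $z/\sqrt\tau$. There $|a|\le b=\tau\operatorname{Im}S_H(w)/\eta\le C\delta_1$, so this point is $\delta_0$-sparse. Its value of $\Phi$ is $\eta\operatorname{Im}z/\tau\ge\Phi(\eta)/2$. Apply Lemma 5.3(iii). ∎

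**Lemma 5.7.** *Let $k(\eta)=\#\{j\le k:d_j\le\eta\}$. Suppose $\Phi(\eta)\ge m$ and $0<1-t\le\delta_1T(\eta)$. With probability at least $1-Ce^{-c\Phi(\eta)}$,*
$$\eta\,|D_t(\zeta_t(\eta))|\le\Phi(\eta)\qquad\text{and}\qquad N_t\big(X_t(\eta)-5\eta\big)\ge k(\eta).\tag{5.7}$$

*Proof.* We may assume that $\Phi(\eta)$ is large. We first show that
$$\mathbb P\big(N(x-2\eta)<k(\eta)\big)\le Ce^{-c\Phi(\eta)}.\tag{5.8}$$
Let $J=(x-2\eta,x-\eta)$, and note that $\nu(x-\eta,\infty)\ge k(\eta)-\frac12$.

If $\nu(J)\le c_0\Phi(\eta)$ for a small universal $c_0$, then (5.8) follows from Lemma 5.4 and Lemma 5.3(ii), (iii). Otherwise the event in (5.8) implies $\Delta(x-2\eta)\le-c_0\Phi(\eta)$, and we apply Lemma 5.1(i). By Lemma 8.2(iii), the value of $V$ there is at most $V_0+C+3\log\Phi(\eta)$. So (5.8) holds in this case too.

The first inequality in (5.7) is covered by Proposition 8.3. Suppose it holds and the second fails. Apply Lemma 5.6 with $H=A_t$, $e=-5$ and $\tau=1-t$. It shows that $N(x-2\eta)<k(\eta)$ with conditional probability at least $\frac12$. Now use (5.8). ∎

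*Scales and times.* Let $K$ be a large universal constant. Define $\eta_*$ by $\Phi(\eta_*)=\Phi_*:=K\sqrt{\mathcal I}$. Put $\eta_0=\max(d_k,\eta_*)$. As long as $\eta_l>\eta_*$, let $\eta_{l+1}$ be the smallest $\eta\ge\eta_*$ with $T(\eta)\ge T(\eta_l)/2$. The sequence ends at some $\eta_L=\eta_*$.

Since $\eta/T(\eta)$ is increasing, Lemma 8.2(iii) gives
$$\Phi(\eta_{l+1})\le\Phi(\eta_l)/2\qquad(l\le L-2).\tag{5.9}$$
Put $t_l=1-\delta_12^{-l}T(\eta_0)$ for $l\le L$, and $t_{L+1}=1$. Then
$$\delta_1T(\eta_l)/4\le\tau_l:=t_{l+1}-t_l\le1-t_l\le\delta_1T(\eta_l).$$
Write $x_l=X_{t_l}(\eta_l)$. The bound $|s'(x+\mathrm i\eta)|\le1/T(\eta)$ gives
$$|X_{t_l}(\eta)-x_l|\le\eta\qquad(\eta\ge\eta_l).\tag{5.10}$$

Let $\mathcal G$ be the event that (5.7) holds at $t=t_l$ and $\eta=2^i\eta_l$ for all $l\le L$ and $i\ge0$. By Lemma 5.7 and (5.9), $\mathbb P(\mathcal G)\ge1-Ce^{-c\Phi_*}$. On $\mathcal G$, (5.10) shows that for $j\le k$,
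$$\lambda_j(A_{t_l})\ge\begin{cases}x_l-6\eta_l&\text{if }d_j\le\eta_l,\\ x_l-12d_j&\text{if }d_j>\eta_l.\end{cases}\tag{5.11}$$

*The modified process.* Put $y_l=x_l-6\eta_l$ for $l<L$, and $y_L=x_L+4\eta_L$. Define $\tilde A_0=A_{t_0}$ and
$$\tilde A_{l+1}=\tilde A_l+Z_l+W_{t_{l+1}}-W_{t_l},\qquad Z_l=\sum_{j\le k}\big(y_l-\lambda_j(\tilde A_l)\big)_+v_jv_j^*,$$
where the $v_j$ are the unit eigenvectors of $\tilde A_l$. Thus $\tilde A_l=A_{t_l}+\sum_{l'<l}Z_{l'}\succeq A_{t_l}$, and (5.11) holds for $\tilde A_l$ as well.

We check that on $\mathcal G$ every matrix $\tilde A_l+Z_l$ satisfies (5.6) at $(t_l,\eta_l)$. For $l<L$, only indices with $d_j>\eta_l$ are raised. Their total number over all stages $l\le L$ is at most
$$\sum_{l\le L}\frac{\mathcal S}{\Phi(\eta_l)}\le\frac{3\mathcal S}{\Phi_*}\le\Phi_*.$$
By interlacing, a perturbation of rank $q$ changes $S_H(\zeta)$ by at most $\pi q/\operatorname{Im}\zeta$. At the last stage, the other raised eigenvalues lie in $[x_L-6\eta_L,x_L+4\eta_L]$. Their number is at most
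$$40\,\eta_L\operatorname{Im}S_{\tilde A_L}(\zeta_{t_L}(\eta_L))\le40(2+\pi)\Phi_*\le210\,\Phi_*.$$
The total rank is thus at most $211\Phi_*$, and (5.6) follows from (5.7).

Condition on the past at time $t_l$, and apply Lemma 5.6 to $H=\tilde A_l+Z_l$. Take $e=-7$ if $l<L$, and $e=3$ if $l=L$. With (5.10), and a union bound over $l$, we obtain an event $\mathcal G'\subset\mathcal G$ of probability at least $1-Ce^{-c\Phi_*}$ on which
$$\lambda_k(\tilde A_l)\ge x_l-11\eta_{l-1}\quad(1\le l\le L),\qquad\lambda_k(\tilde A_{L+1})>x.\tag{5.12}$$
Choose $K$ so that $\mathbb P(\mathcal G')\ge\frac12$.

*The cost.* We bound $\sum_l\operatorname{tr}Z_l^2/\tau_l$ on $\mathcal G'$. Suppose $d_j>\eta_l$, which forces $l\ge1$, and put $d=\min(d_j,\eta_{l-1})$. By (5.11) and (5.12), stage $l$ raises the $j$-th eigenvalue by at most $16d$. Since $T(d)\le2T(\eta_l)$, this contributes at most $C\Phi(d)$. By (5.9), the sum of these contributions over $l$ is at most $C\Phi(d_j)$.

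The remaining eigenvalues at the last stage contribute at most $210\Phi_*(10\eta_L)^2/\tau_L\le C\Phi_*^2$. Therefore
$$\sum_l\frac{\operatorname{tr}Z_l^2}{4\tau_l}\le C_2\,\mathcal I\qquad\text{on }\mathcal G'.$$

Now alter the construction by replacing $Z_l$ with $0$ whenever the running total would exceed $C_2\mathcal I$. Nothing changes on $\mathcal G'$. The density of $W_\tau$ is proportional to $e^{-\operatorname{tr}W^2/4\tau}$, and $Z_l$ is a function of $\tilde A_0,\dots,\tilde A_l$. By the chain rule, the relative entropy $\mathcal H$ of the law of $(\tilde A_l)_{l\le L+1}$ with respect to that of $(A_{t_l})_{l\le L+1}$ is at most $C_2\mathcal I$.

The event that the final matrix has $\lambda_k>x$ has probability at least $\frac12$ under the first law. Hence
$$\mathcal H\ge\tfrac12\log\frac1{\mathbb P(\lambda_k>x)}-\log2.$$
So $\mathbb P(\lambda_k>x)\ge\frac14e^{-2C_2\mathcal I}$. This completes the proof of Theorem 3.1. ∎

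## 6. Low Rank Deformations: Proof of Theorem 3.2

Take $\sigma=1$, so that $h(w)=w+\frac1n\sum_j(w-\theta_j)^{-1}$. Put $F(w)=w+1/w$, $\theta=\max(\theta_k,1)$, $\lambda=F(\theta)=\lambda_{\theta_k}$, $\epsilon=1-1/\theta$ and $R=R_k(t)$. We may assume $R\ge Kr$ for a large universal $K$. Otherwise the first bound is trivial, and the second follows by increasing $t$.

We claim that $|\gamma_k-\lambda|\le t/2$. Suppose that $w>1$, $d>0$ and $r\le nd^2F'(w)/2$. Move the $r$ spikes to distance at least $d$ from $w$. Then $\frac1n\sum_j(w-\tilde\theta_j)^{-2}\le w^{-2}+r/(nd^2)<1$, so Lemma 8.2(i) applies at $w$. Moreover
$$F(w)-\frac r{nw}-\frac{dF'(w)}2\le\tilde h(w)\le F(w)+\frac{dF'(w)}2.\tag{6.1}$$

*Upper bound on $\gamma_k$.* Choose $w=\theta+d$ with $F(w)=\lambda+t/4$. As $F'$ is nonnegative, increasing and concave on $[1,\infty)$, we have $dF'(w)/2\le t/4\le dF'(w)$. The inequality $(1/\theta-1/w)^2\le F(w)-F(\theta)$ gives $F'(w)\le\min(1,2\epsilon+\sqrt t)$. Thus $nd^2F'(w)\ge R/32\ge2r$.

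Raise the spikes in $(\theta,\theta+2d)$ to $\theta+2d$. At most $k-1$ spikes then exceed $w$. So (6.1) and Lemma 8.2(i), (ii) give $\gamma_k\le\lambda+t/2$.

*Lower bound on $\gamma_k$.* Suppose first that $\lambda-2\le t/4$. The semicircle measure of total mass $n$ gives $(2-t/4,\infty)$ a mass of at least $\min(n,cR)\ge k$. By Lemma 8.2(ii), $\gamma_k\ge2-t/4\ge\lambda-t/2$.

Otherwise $t<4\theta\epsilon^2$, and we choose $w=\theta-d>1$ with $F(w)=\lambda-t/8$. Then $F(w)-2\ge(\lambda-2)/2$, which gives $w\ge\theta/4$ and $F'(w)\ge\epsilon/2$. Convexity gives $dF'(w)\le t/8\le dF'(\theta)\le2d\epsilon$. Hence
$$nd^2F'(w)\ge R/512\ge2r,\qquad\frac r{nw}\le\frac{4t^2}{K\epsilon\theta}\le\frac t4.$$
Lower the spikes in $(\theta-2d,\theta)$ to $\theta-2d$. At least $k$ spikes still exceed $w$, so (6.1) gives $\gamma_k\ge\lambda-t/2$. This proves the claim.

For $P=0$ we have $\omega(z)=(z+\sqrt{z^2-4})/2$, and therefore
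$$\Phi(\lambda+\mathrm it)\asymp\frac{nt^2}{\min(1,\sqrt{\lambda-2+t})}\asymp R.$$
By Lemma 8.2(ii) and integration by parts, a deformation of rank $r$ changes $\Phi$ by at most $2r$. For $x=\lambda\pm t$, the claim and Lemma 8.2(iii) now give $\Phi:=\Phi(x+\mathrm i|x-\gamma_k|)\asymp R$.

Since $\nu(x,\infty)\le k+2\Phi\le C\Phi$, Lemma 8.2(iv) gives $V\le C$ at this point. Hence $I_k(\lambda\pm t)\ge cR$. Also $I_k(\lambda+t)\le CkR$, because the sum has at most $k$ terms, each at most $\Phi$. Apply Theorem 3.1. ∎

## 7. Summary

We determined both tails of every eigenvalue of an arbitrarily deformed GOE matrix, up to universal constants in the exponent. The proof relies on the Markov evolution of the eigenvalues under additive Gaussian noise. It does not cover the spiked population model, which is also studied in [17]. We leave the corresponding statement for an arbitrary population covariance open.

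## 8. Appendix

Throughout the appendix $\sigma^2=n$. Put $b(w)=\sum_j|\theta_j-w|^{-2}$ and $\Omega_t=\{w\in\mathbb C:tb(w)<1\}$.

**Proposition 8.1** ([5]; see also [8] for the real points). *For $t>0$, the measure $\nu_t$ has compact support and a continuous density. The map $h_t$ is a holomorphic bijection from $\Omega_t$ onto $\mathbb C\setminus\operatorname{supp}\nu_t$. Its inverse is $\omega_t(z)=z+ts_t(z)$, and $s_t\circ h_t=s_0$.*

Let $z=x+\mathrm i\eta$, $w=\omega(z)$, $a=s_0'(w)$ and $b=b(w)$. Then $|a|\le b<1$, and
$$\omega'(z)=\frac1{1-a},\qquad\frac{\operatorname{Im}w}\eta=\frac1{1-b},\qquad\Phi(z)=(1-b)(\operatorname{Im}w)^2,\qquad e^{V(z)}=\frac{|1-a|}{1-b}.\tag{8.1}$$
For $w\in\Omega_t$ with $\operatorname{Im}w>0$, we have
$$\int\log(h_t(w)-y)\,d\nu_t(y)=\sum_j\log(w-\theta_j)+\frac t2s_0(w)^2.\tag{8.2}$$
Indeed, both sides have the same derivative in $w$, and their difference vanishes at infinity.

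Finally, put $\Psi(y)=\arg(\mathrm i-y)+y/(1+y^2)$. With $\varphi=\arg(\mathrm i-y)$ we have $\Psi(y)=\int_0^\varphi2\sin^2$ and $\sin^2\varphi=1/(1+y^2)$. Hence
$$|\Psi(y)-\pi\mathbf 1_{y>0}|\le\frac\pi{1+y^2},\qquad\Psi(y)\ge\frac23(1+y^2)^{-3/2}.\tag{8.3}$$

**Lemma 8.2.** *(i) For real $w\in\Omega_1$, $\nu(h(w),\infty)=\#\{j:\theta_j>w\}$.*

*(ii) Increasing the $\theta_j$ does not decrease $\nu(x,\infty)$. Changing $r$ of them changes it by at most $r$.*

*(iii) For fixed $x$, the functions $\Phi(x+\mathrm i\eta)/\eta$ and $\eta^2/\Phi(x+\mathrm i\eta)$ are strictly increasing in $\eta$. In particular $\eta\mapsto\Phi(x+\mathrm i\eta)$ is a bijection of $(0,\infty)$. The gradients of $\log\Phi$ and $V$ have length at most $3/\eta$. If $\operatorname{Re}z=\operatorname{Re}z'$, then $|V(z)-V(z')|\le3|\log(\Phi(z)/\Phi(z'))|$.*

*(iv) $V(z)\le3+\log(1+\nu(x,\infty)/\Phi(z))$ for $z=x+\mathrm i\eta$.*

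*Proof.* For (i), take imaginary parts in (8.2) and let $w$ become real.

For (ii), apply Weyl's inequalities to $P\otimes I_q+G_q$ with $G_q\in GOE(nq,\sigma^2/nq)$. As $q\to\infty$, the spectral distribution of this matrix converges to $\nu/n$ by Pastur's theorem [9].

For (iii), (8.1) gives $\partial_\eta\operatorname{Im}\omega=\operatorname{Re}\omega'>0$, which is the first monotonicity. The second follows from $\Phi/\eta^2=1+\int|y-z|^{-2}d\nu(y)$. Apply the Schwarz–Pick lemma to $\omega$, and to $\omega'$, which takes values in the right half-plane. This gives $|\omega'|\le\operatorname{Im}\omega/\eta$ and $|\omega''|\le|\omega'|/\eta$, and the gradient bounds follow. On a vertical line, the first monotonicity gives $|\log(\eta/\eta')|\le|\log(\Phi(z)/\Phi(z'))|$.

For (iv), let $\xi_j=(\theta_j-\operatorname{Re}w)/\operatorname{Im}w$. The imaginary part of (8.2), together with $\eta=\operatorname{Im}w-\operatorname{Im}s(z)$, gives
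$$\sum_j\Psi(\xi_j)=\int\Psi\Big(\frac{y-x}\eta\Big)d\nu(y)\le\pi\big(\nu(x,\infty)+\Phi(z)\big).$$
Also $(\operatorname{Im}w)^2|a-b|\le2\sum_j(1+\xi_j^2)^{-3/2}\le3\sum_j\Psi(\xi_j)$. Thus
$$e^{V}\le1+\frac{|a-b|}{1-b}\le1+3\pi\Big(1+\frac{\nu(x,\infty)}{\Phi(z)}\Big).\qquad∎$$

**Proposition 8.3.** *For every $P$, $t>0$ and $z\notin\mathbb R$,*
$$\|D_t(z)\|_{\psi_2}\le\frac C{|\operatorname{Im}z|},\qquad\|D_t'(z)\|_{\psi_2}\le\frac C{|\operatorname{Im}z|^2}.$$

*Proof.* The second bound follows from the first by Cauchy's formula. By scaling and conjugation, take $t=1$ and $z=x+\mathrm i\eta$ with $\eta>0$. Fix $L\ge2$. In Steps 1–3 we assume $\Phi=\Phi(z)\ge100L$.

*Step 1: equations along the characteristic.* Put $y_j=(\lambda_j(t)-\operatorname{Re}z_t)/\eta_t$ and $u=\eta_tD_t(z_t)$. Use the time $\rho=\int_0^t\eta_{t'}^{-2}dt'=t/(\eta_0\eta_t)$, which runs from $0$ to $\rho_1=1/\Phi$. Write $[f]=\sum_jf(y_j)$. Since $\eta_ts(z)=[(y-\mathrm i)^{-1}]-u$, equation (5.1) gives
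$$d[f]=dM^f+\Big(\frac12\sum_{i,j}K_f(y_i,y_j)+\frac12[f'']-\big[(\operatorname{Re}u+y\operatorname{Im}u)f'\big]\Big)d\rho.$$
Here $M^f$ is a martingale with $d\langle M^f,\overline{M^f}\rangle=2[|f'|^2]\,d\rho$, and
$$K_f(y,y')=\frac{(1+y^2)^2f'(y)-(1+y'^2)^2f'(y')}{(y-y')(1+y^2)(1+y'^2)},$$
extended continuously to the diagonal.

Let $g=(1+y^2)^{-2}$, $Q=[g]$ and $\hat Q=[yg]$. For $f=g$, the term with the double sum equals $-2Q^2+2\hat Q^2$. We also have $g''\ge-4g$, $\sqrt{1+y^2}\,|g'|\le4g$ and $g'^2\le4g$. So $\varepsilon=2\rho Q$ satisfies
$$d\varepsilon\ge\frac\varepsilon\rho\big(1-\varepsilon-\rho(2+4|u|)\big)d\rho+dM_1,\qquad d\langle M_1\rangle\le16\rho\varepsilon\,d\rho.\tag{8.4}$$

For $f=(y-\mathrm i)^{-1}$, the term with the double sum equals $-[f]\operatorname{Im}[f]$. Subtracting the equation for $\eta_ts(z)$, we obtain
$$du=dM^f+\Big(u(-2Q+2\mathrm i\hat Q)+u\operatorname{Im}u+[(y-\mathrm i)^{-3}]\Big)d\rho.$$
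Put $v=u-\mathrm i/2$. The identity $(y-\mathrm i)^{-3}=g(y)\big(y+\mathrm i+2\mathrm i\frac{y+\mathrm i}{y-\mathrm i}\big)$ shows that the drift of $v$ is $v(-2Q+2\mathrm i\hat Q)+u\operatorname{Im}u$, up to an error of modulus at most $2Q$.

Let $X=1+|v|^2$, so that $|u|^2\le\frac54X$. Then
$$dX\le\big(Q(6-2X)+3X^{3/2}\big)d\rho+dM_2,\qquad d\langle M_2\rangle\le8XQ\,d\rho.\tag{8.5}$$
For fixed $n$ the processes $X$ and $Q$ are bounded, so all local martingales below are martingales.

*Step 2: the process $\varepsilon$.* Put $\ell(\rho)=L\sqrt{\rho_1/\rho}$. Let $\tau_1$ be the first time at which $\varepsilon=\frac12$. Let $\tau_2$ be the first later time at which $\varepsilon=\frac14$. Let $\tau_3$ be the first time at which $X\ge\ell^2$. Put $\tau=\min(\tau_2,\tau_3,\rho_1)$.

Before $\tau_3$ we have $\rho(2+4|u|)\le\frac14$. We also have $\varepsilon\le3$, because $Q\le\eta_t\operatorname{Im}s(z)+|u|$ and $\rho\,\eta_t\operatorname{Im}s(z)\le1$. Thus, before $\tau_3$, the drift in (8.4) is at least $\varepsilon/4\rho$ whenever $\varepsilon\le\frac12$. Optional stopping gives
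$$\mathbb E\int_0^{\tau\wedge\tau_1}\varepsilon\,\frac{d\rho}\rho\le2.\tag{8.6}$$
If $\tau_2\le\tau_3\wedge\rho_1$, the martingale $\int\mathbf 1_{\varepsilon\le1/2}\,dM_1$ must oscillate by at least $\frac14$. Its quadratic variation is at most $4\rho_1^2$. Hence
$$\mathbb P(\tau_2\le\tau_3\wedge\rho_1)\le2e^{-\Phi^2/512}\le2e^{-L^2}.\tag{8.7}$$

*Step 3: an exponential moment.* Put $\alpha(\rho)=\frac14\exp(-3\int_0^\rho\ell)$, which lies in $[\frac15,\frac14]$, and let $F=e^{\alpha X}$. Before $\tau_3$, the derivative of $\alpha$ absorbs the term $3X^{3/2}$ in (8.5). So the drift of $F$ is at most
$$\alpha FQ(6-X)\le Q(200-2F)=\frac\varepsilon\rho(100-F).$$
For this inequality, consider the cases $X\ge16$ and $X\le16$ separately. By (8.6), $\mathbb EF_{\rho\wedge\tau\wedge\tau_1}\le202$ for all $\rho$.

On $[\tau_1,\tau]$ we have $\varepsilon\ge\frac14$. Before $\tau$, the drift of $\rho^{1/4}F$ is therefore at most $\rho^{-3/4}(300+\frac14F\mathbf 1_{\rho<\tau_1})$. Integration gives
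$$\mathbb E\big[(\tau/\rho_1)^{1/4}F_\tau\big]\le C.$$
On $\{\tau=\tau_3\}$, the variable inside the expectation is at least $q^{-1/4}e^{L^2q/5}\ge e^{L^2/5}$, where $q=\rho_1/\tau\ge1$. Together with (8.7), this gives $\mathbb P(\tau_3\le\rho_1)\le Ce^{-L^2/5}$. Consequently
$$\mathbb P\big(\eta|D_1(z)|\ge2L\big)\le Ce^{-L^2/5}.$$

*Step 4: small $\Phi$.* If $\Phi(z)<100L$, choose $z'=x+\mathrm i\eta'$ with $\eta'>\eta$ and $\Phi(z')=100L$. For real $y$,
$$\Big|\frac\eta{y-z}-\frac\eta{y-z'}\Big|\le\frac{\eta'^2}{|y-z'|^2}.$$
Hence $\eta|D_1(z)|\le2\eta'|D_1(z')|+2\Phi(z')$. In all cases we conclude that $\mathbb P(\eta|D_1(z)|\ge204L)\le Ce^{-L^2/5}$ for every $L\ge2$. ∎
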